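# Online Kernel Learning with Optimal Memory: The Number of Bits Is the Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded kernel algorithms, such as the Projectron, keep the online hypothesis in a finite support set, but they leave open how much memory a given kernel really requires. We determine this amount for every kernel, in bits and up to an absolute constant factor. To compete forever with the unit ball of the kernel space, with regret $\eta$ per round under convex Lipschitz losses, $\Theta(\Gamma)$ bits are necessary and sufficient, where $\Gamma$ is the maximal information gain of the kernel on $\eta^{-2}$ points. The lower bound holds for all randomized algorithms, whatever they store. The upper bound is attained by a new algorithm, which we call Cascatron. It reaches its accuracy after $\eta^{-2-o(1)}$ rounds, almost as fast as is possible with unlimited memory. We derive a mistake bound for it and extend it to multiclass and structured outputs. Finally, we characterize the optimal memory for an arbitrary hypothesis class. For binary classes it is the sample complexity of learning under pure differential privacy.

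## 1 Introduction

A kernel-based online algorithm represents its hypothesis by the instances on which it has been updated. On noisy data the updates never end, so an agent that learns throughout its life must eventually give up accuracy for space. The basic question is the rate of this exchange: for a given kernel and accuracy, how much must be remembered?

Most earlier answers count support vectors. Budget algorithms discard instances [Crammer et al., 2003, Cavallanti et al., 2007, Dekel et al., 2008]. Their later versions lose $\eta$ per round with about $\eta^{-2}$ instances, regardless of the kernel [Zhao et al., 2012, Liao et al., 2024], and random features give a similar count [Lu et al., 2016]. The Projectron of Orabona et al. [2009] instead projects a new instance onto the span of the stored ones whenever the error is at most $\eta$. Its support set adapts to the kernel and is finite on compact domains. Its authors point out two drawbacks: the size is not known in advance, and the space is quadratic in it. Later dictionaries have sizes controlled by the spectrum of the kernel, again with quadratic space [Calandriello et al., 2017, Jézéquel et al., 2019, Li and Liao, 2023]. All these methods store instances or real numbers, and a lower bound on support vectors says nothing about other representations.

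Memory has also been studied more directly. The cost of *storing* a hypothesis is understood for inner products [Kushilevitz et al., 2000] and Sobolev ellipsoids [Zhu and Lafferty, 2018]. Quan and Lin [2022] treat one-pass estimation of smooth functions from random samples, and Peng and Rubinstein [2023] treat prediction with experts. Randomized rounding reduces the weights of online gradient descent to logarithmically many bits each [Golovin et al., 2013]. There are obstacles to going further. Online learning with binary weights breaks down [Kinzel and Urbanczik, 1998], and even a rough estimate of a sum of random signs needs logarithmic memory [Braverman et al., 2020]. As far as we know, matching bounds for a general kernel have not been obtained.

We show that the answer is the maximal information gain $\Gamma(\eta)$ on $\eta^{-2}$ points, a quantity familiar from Gaussian process optimization [Srinivas et al., 2010]. It depends only on the kernel and its domain, so it is known before training. For a first-order Sobolev kernel in one dimension, the optimum is $\Theta(\eta^{-1})$ bits. On the same kernel the Projectron can be forced to keep order $\eta^{-2}$ instances and a matrix with $\eta^{-4}$ entries.

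To reach the optimum we must often learn with a constant number of bits per weight. Coarse weights incur rounding noise, whose price is proportional to the norm of the update. We pool the updates over a window of rounds and run a second, faster learner inside the window. This learner earns a profit that grows with the norm of the pooled update, so it pays for the noise of the first. It needs finer weights, but less accurate features. A third learner pays for its noise in turn, and so on. The memory of the whole cascade sums to a log-determinant. Cascades of time scales also appear in models of bounded synapses [Benna and Fusi, 2016], where each synapse has logarithmically many variables.

Our contributions are (1) the Cascatron algorithm, which uses $O(\Gamma(\eta))$ bits for every kernel; (2) regret and mistake bounds for it; (3) a matching lower bound for regression, and a lower bound for classification that matches whenever the information gain is polynomial; (4) a multiclass and structured output version; and (5) a characterization of the memory needed for any hypothesis class.

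Section 2 defines the model. Section 3 presents and analyzes Cascatron, and Section 4 proves the lower bounds. Sections 5 and 6 treat structured outputs and general classes. Section 7 discusses what remains open.

## 2 Problem Setting and the Information Gain

Let $k$ be a positive semidefinite kernel on a set $\mathcal X$, with $\sup_x k(x,x)=1$. Let $\mathcal H$ be its Reproducing Kernel Hilbert Space and $\phi(x)=k(x,\cdot)$. Define
$$\gamma_n=\sup_{x_1,\dots,x_n}\ln\det(I+\mathbf K),\qquad \Gamma(\eta)=\gamma_{\lceil\eta^{-2}\rceil},$$
where $\mathbf K$ is the Gram matrix of the points, which may repeat. The sequence $\gamma_n$ is nondecreasing and, by Fischer's inequality, subadditive. Hence changing $\eta$ by a constant factor changes $\Gamma(\eta)$ by at most a constant factor. Also $\ln(1+n)\le\gamma_n\le n\ln2$. We assume $0<\eta\le1/4$, so that $2<\Gamma(\eta)\le\eta^{-2}$. Implicit constants are absolute, except in examples or where stated.

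A *learner with $b\ge1$ bits* has $2^b$ states and a read-only random seed, independent of the data. Its prediction $p_t$ is a function of the seed, the state and the instance $x_t$. Its next state may also depend on the label $y_t$ and on fresh coins. Thus we count all information about the data that passes from one round to the next. A learner is *clocked* if its rules may also depend on $t$. Our lower bounds hold for clocked learners, while Cascatron pays for its own clock. The sequence of examples is arbitrary, but fixed in advance.

For a loss $\ell$, the regret after $T$ rounds is
$$\sum_{t\le T}\ell(p_t,y_t)-\inf_{\|g\|\le1}\sum_{t\le T}\ell(g(x_t),y_t).$$
In classification, $M$ is the number of mistakes and $D_1(g)=\sum_{t\le T}\max\{0,1-y_tg(x_t)\}$ is the hinge loss of $g$.

Both problems reduce to one game. After predicting, the learner receives a coefficient $a_t\in\{-1,0,1\}$, which may be any randomized function of $p_1,\dots,p_t$. Its aim is to control
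$$R_T=\Big\|\sum_{t\le T}a_t\phi(x_t)\Big\|-\sum_{t\le T}a_tp_t .$$

For $z\in\mathbb R^m$ we use the normalized norms $|z|_1=\frac1m\sum_i|z_i|$ and $|z|_2=(\frac1m\sum_iz_i^2)^{1/2}$, so that $|z|_1\le|z|_2$.

The following lemma is a form of the standard greedy design argument [see Srinivas et al., 2010]. It is used in both the upper and the lower bounds.

**Lemma 1** *For every integer $m\ge1$ and $\beta>0$ there are points $x_1,\dots,x_m$ such that $P=I+\beta\sum_i\phi(x_i)\otimes\phi(x_i)$ and $\Lambda=\ln\det P$ satisfy*
$$\beta\langle\phi(x),P^{-1}\phi(x)\rangle\le2(e^{\Lambda/m}-1)\quad\text{for all }x. \tag{1}$$
*For the Gram matrix $\mathbf K'$ of any $n$ points and any $\beta'>0$,*
$$\ln\det(I+\beta'\mathbf K')\le\Lambda+2n(\beta'/\beta)(e^{\Lambda/m}-1). \tag{2}$$
*If $\beta=1$, then $\Lambda\le\gamma_m$ and $e^{\Lambda/m}-1\le2\Lambda/m$.*

**Proof** Let $P_i$ be the operator built from the first $i$ points. Choose $x_i$ so that $c_i=\beta\langle\phi(x_i),P_{i-1}^{-1}\phi(x_i)\rangle$ is at least half its supremum over $\mathcal X$. Since $\Lambda=\sum_i\ln(1+c_i)$, some $c_i$ is at most $e^{\Lambda/m}-1$. Together with $P^{-1}\preceq P_{i-1}^{-1}$ this gives (1).

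For a positive operator $C$ of finite rank, $\ln\det(I+C)\le\ln\det(P+C)\le\Lambda+\operatorname{tr}(P^{-1}C)$, which gives (2). The last claim follows from $\Lambda\le\gamma_m\le m\ln2$. ■

## 3 The Cascatron Algorithm

We first build the algorithm from rounded counters and random features. We then explain how it stores its window sums, and finally bound its memory and its regret.

### 3.1 Definition and Derivation

Assume that $\eta^{-2}$ is an integer, and write $\Gamma=\Gamma(\eta)$.

**Counters.** A *counter* has parameters $(\alpha,\kappa,h,q)$, where $\kappa$ is a positive multiple of $h$. It holds a weight $w\in h\mathbb Z\cap[-\kappa,\kappa]$, initially $0$. On input $v$ it is *selected* with probability $1/q$, and otherwise does nothing. When selected, it clips $w+\alpha qv$ to $[-\kappa,\kappa]$. It then rounds the result at random to an adjacent grid point, preserving the mean.

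**Heavy directions.** Apply Lemma 1 with $m=\eta^{-2}$ and $\beta=1$. Let $e_i$ be orthonormal eigenvectors of $P$ with eigenvalues $1+\lambda_i>1$. For $\tau\ge1$, let $Q_\tau$ project onto the orthogonal complement of $\{e_i:\lambda_i>\tau\}$. By (1), $\langle\phi(x),P^{-1}\phi(x)\rangle\le4\Gamma\eta^2$. Therefore
$$\sum_i\ln(1+\lambda_i)\le\Gamma,\qquad \langle\phi(x),e_i\rangle^2\le4(1+\lambda_i)\Gamma\eta^2,\qquad \|Q_\tau\phi(x)\|^2\le8\tau\Gamma\eta^2. \tag{3}$$

Call $e_i$ *heavy* if $\lambda_i>\Gamma$. Each heavy direction gets its own counter, with parameters $(\eta,\,1,\,1/\lceil\lambda_i^2\rceil,\,1)$.

The remaining part of an instance is $u(x)=Q_\Gamma\phi(x)$. Let $\rho$ be the least power of two with $\rho\ge\min\{1/\eta,3\Gamma\}$. Then
$$\|u(x)\|\le\rho\eta,\qquad 4\le\rho\le\min\{2/\eta,6\Gamma\}.$$

**Features.** The coefficients $a_t$ depend on the predictions, and hence on the features. We therefore need features that preserve all signed sums of the instances at once. The next lemma provides them. Its proof, given in the appendix, combines Gaussian projections with Kashin's theorem, whose use in quantization is due to Lyubarskii and Vershynin [2010].

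**Lemma 2** *There is an absolute constant $A\ge1$ with the following property. Let $u=u'+u''$, where $u'$ and $u''$ map $\mathcal X$ into orthogonal subspaces, the first of dimension at most $m$. Suppose that $\|u(x)\|\le r$ and $\|u''(x)\|\le\theta\sqrt m$ for all $x$.*

*Then there is a random map $z:\mathcal X\to(\theta\mathbb Z)^{4m}$, with entries of absolute value at most $r^2/\theta+2r\sqrt m+\theta$, such that the following holds. For any fixed $x_1,\dots,x_n$ there is a random variable $\Delta\ge0$, with $\mathbb E\Delta^2\le(An\theta)^2$, for which $V=\sum_ta_tu(x_t)$ and $Z=\sum_ta_tz(x_t)$ satisfy*
$$\|V\|\le A|Z|_1+\Delta,\qquad |Z|_2\le\|V\|+\Delta \tag{4}$$
*simultaneously for all $a\in[-1,1]^n$.*

**Levels.** Put $s_j=2^{2^j}$, and let $L\ge0$ be the largest integer with $s_L^3\le\rho^2$. Level $j\in\{0,\dots,L\}$ uses the map $z_j$ of Lemma 2 with
$$r=\rho\eta,\qquad \theta_j=s_j\eta,\qquad u''=Q_{\min\{s_j,\Gamma\}}\phi,\qquad m_j=\#\{i:\lambda_i>s_j\}+\lceil8\Gamma/s_j\rceil .$$
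The hypotheses of the lemma follow from (3).

Let $B$ and $q$ be the least powers of two with $B\ge320A^2$ and $q\ge\log_2\Gamma$. Level $j$ has one counter per feature, with parameters $(\alpha_j,\kappa_j,h_j,q)$, and a time scale $n_j$:
$$\alpha_j=\frac{(Bq)^{j-L-1}}{\eta\rho^2},\qquad \kappa_j=B^{j+1},\qquad h_j=s_j^{-4},\qquad n_j=\frac{\rho^2(Bq)^{L+1-j}}{s_j^3}.$$
Define $\alpha_{L+1}$ and $\kappa_{L+1}$ by the same formulas, and set $n_{L+1}=1$. The $n_j$ are decreasing powers of two. Since $s_{j+1}=s_j^2$ and $s_L^3\le\rho^2<s_L^6$, for every $j\le L$ we have
$$\frac1{\eta s_j^6}\le\alpha_{j+1}n_{j+1}\le\alpha_jn_j=\frac1{\eta s_j^3}. \tag{5}$$

Level $j$ divides time into *lives* of length $n_j$, and each life into *windows* of length $n_{j+1}$. A window of level $j$ is thus a life of level $j+1$. At the end of a window $J$, counter $i$ receives the input $\sum_{t\in J}a_tz_{j,i}(x_t)$. At the end of a life, all counters of the level return to zero.

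### 3.2 Practical Considerations

Keeping a window sum for every counter would cost the logarithmic factor that we want to avoid. We split the counters of level $j$ into $q$ groups of size at most $\lceil4m_j/q\rceil$, some possibly empty. At the start of each window we select one group uniformly at random, and keep sums only for that group.

The selection affects no prediction before the window ends. In the analysis we may therefore regard it as made at the end, independently of the sums. Each counter then behaves exactly as defined above. Figure 1 summarizes the algorithm.

> **Initialize:** set all counters to $0$; the seed determines $z_0,\dots,z_L$.
>
> **For** $t=1,2,\dots$
> 1. At each level that starts a window, select a group and clear its sums.
> 2. Receive $x_t$ and predict
> $$p_t=\sum_{i\text{ heavy}}w_i\langle\phi(x_t),e_i\rangle+\sum_{j=0}^Lp_t^j,\qquad p_t^j=\frac1{4m_j}\sum_iw_{j,i}\,z_{j,i}(x_t).$$
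> 3. Receive $a_t$, and feed $a_t\langle\phi(x_t),e_i\rangle$ to each heavy counter.
> 4. At each level $j$, add $a_tz_{j,i}(x_t)$ to the sums of the selected group. If $n_{j+1}$ divides $t$, update the counters of that group. If $n_j$ divides $t$, reset all counters of the level.

Figure 1: The Cascatron algorithm.

### 3.3 Analysis

We begin with the memory.

**Theorem 1** *Cascatron uses $O(\Gamma(\eta))$ bits.*

**Proof** A heavy counter takes $\log_2(2\lceil\lambda_i^2\rceil+1)=O(\ln(1+\lambda_i))$ bits. By (3), these sum to $O(\Gamma)$.

A counter of level $j$ takes $\log_2(2\kappa_j/h_j+1)=O(2^j)$ bits. For $\lambda_i>2$, the sum of $2^j$ over all $j$ with $s_j<\lambda_i$ is at most $2\log_2\lambda_i$. Hence
$$\sum_{j\le L}2^jm_j\le3\Gamma+8\Gamma\sum_j\frac{2^j}{s_j}+2^{L+1}=O(\Gamma),$$
where we used $2^L\le\log_2\rho$ and $\rho\le6\Gamma$.

The same two facts give $L=O(\log q)$ and $\log n_0=O(q)$. So the clock, kept modulo $n_0$, takes $O(q)$ bits. A window sum is $\theta_j$ times an integer of absolute value at most $n_0(\rho^2+2\rho\sqrt{m_j}+1)$, and also takes $O(q)$ bits. The sums and the group index of level $j$ thus take $O(m_j+q)$ bits. Over all levels this is $O(\Gamma+q\log q)=O(\Gamma)$. ■

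The next lemma bounds what a single counter earns. Define
$$\psi_{\alpha,\kappa}(s)=\min\{\alpha s^2,\kappa|s|\},\qquad \Psi_{\alpha,\kappa}(s)=\max_{|c|\le\kappa}\big(cs-c^2/\alpha\big).$$
The function $\Psi_{\alpha,\kappa}$ is convex and even. Taking $|c|=\min\{\alpha|s|/2,\kappa\}$ shows that $\Psi_{\alpha,\kappa}\ge\psi_{\alpha,\kappa}/4$.

**Lemma 3** *Let a counter receive bounded random inputs $v_1,\dots,v_n$, and let $w_t$ be its weight after the $t$-th input. The inputs may depend on the past, but the coins used on $v_t$ are independent of $v_t$ and of the past. Then*
$$\mathbb E\sum_tw_{t-1}v_t\ge\mathbb E\,\Psi_{\alpha,\kappa}\Big(\sum_tv_t\Big)-\mathbb E\sum_t\big(4\psi_{\alpha q,\kappa}(v_t)+h|v_t|\big).$$

**Proof** Let $\tilde v_t=qv_t$ if the counter is selected, and $\tilde v_t=0$ otherwise. Let $\bar w_t$ be the clipped value of $w_{t-1}+\alpha\tilde v_t$, and write $w_t=\bar w_t+\xi_t$. The rounding error $\xi_t$ has conditional mean zero. Since $w_{t-1}$ lies on the grid, its conditional variance is at most $h|\bar w_t-w_{t-1}|\le h\alpha|\tilde v_t|$.

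For $|c|\le\kappa$, clipping gives $(w_{t-1}+\alpha\tilde v_t-\bar w_t)(c-\bar w_t)\le0$. Also $\tilde v_t(\bar w_t-w_{t-1})\le\psi_{\alpha,2\kappa}(\tilde v_t)$. Hence
$$\tilde v_t(c-w_{t-1})\le\frac{(w_{t-1}-c)^2-(\bar w_t-c)^2}{2\alpha}+\psi_{\alpha,2\kappa}(\tilde v_t).$$
Substitute $(\bar w_t-c)^2=(w_t-c)^2-2\xi_t(\bar w_t-c)-\xi_t^2$ and sum over $t$. With $N=\sum_t(\tilde v_t-v_t+\xi_t/\alpha)$, we obtain
$$c\Big(\sum_tv_t+N\Big)-\frac{c^2}{2\alpha}\le S:=\sum_t\Big(w_{t-1}\tilde v_t+\frac{\xi_t\bar w_t}{\alpha}+\frac{\xi_t^2}{2\alpha}+\psi_{\alpha,2\kappa}(\tilde v_t)\Big).$$

Call $t$ *large* if $\alpha q|v_t|>\kappa$, and *small* otherwise. Let $N_2$ be the sum of $\tilde v_t-v_t$ over the large $t$, and $N_1=N-N_2$. Then $cN\ge-c^2/(2\alpha)-\alpha N_1^2/2-\kappa|N_2|$. These inequalities hold for all $c$ on every outcome, so
$$\Psi_{\alpha,\kappa}\Big(\sum_tv_t\Big)\le S+\alpha N_1^2/2+\kappa|N_2|.$$

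Write $\psi_t=\psi_{\alpha q,\kappa}(v_t)$. Since $N_1$ is a sum of orthogonal martingale differences,
$$\mathbb E\frac{\alpha N_1^2}2\le\mathbb E\sum_{t\text{ small}}\frac{\psi_t}2+\mathbb E\sum_t\frac{h|v_t|}2 .$$
Moreover,
$$\mathbb E\,\kappa|N_2|\le\mathbb E\sum_{t\text{ large}}2\psi_t,\qquad \mathbb ES\le\mathbb E\sum_t\Big(w_{t-1}v_t+\frac{h|v_t|}2+2\psi_t\Big).$$
Adding the three bounds proves the lemma. ■

The profit and the cost in Lemma 3 have the same form. This allows each level to pay for the preceding one.

**Theorem 2** *For every fixed sequence of instances and every $T$, Cascatron satisfies*
$$\mathbb ER_T\le3B\eta\,(T+n_0+\eta^{-2}),\qquad\text{where}\quad n_0\le\eta^{-2}\exp\big(O((\ln\ln(1/\eta))^2)\big).$$

**Proof** For an interval $I$, let $V_I=\sum_{t\in I}a_tu(x_t)$. Define
$$\Phi_j(I)=\frac{\mathbb E\,\psi_{\alpha_j,\kappa_j}(\|V_I\|)}{16A^2}.$$
We claim that for every life $I$ of level $j$, with windows $J$,
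$$\mathbb E\sum_{t\in I}a_tp_t^j\ge\Phi_j(I)-\sum_J\Phi_{j+1}(J)-\frac{B\eta n_j}{s_j}. \tag{6}$$

Drop the index $j$ from $\alpha,\kappa,h,z$, and let $Z_I=\sum_{t\in I}a_tz(x_t)$. Average Lemma 3 over the counters of the level, using three facts:

- By Jensen's inequality, the average of $\Psi_{\alpha,\kappa}(Z_{I,i})$ is at least $\psi_{\alpha,\kappa}(|Z_I|_1)/4$.
- The average of $\psi_{\alpha q,\kappa}(Z_{J,i})$ is at most $\psi_{\alpha q,\kappa}(|Z_J|_2)$.
- Since $h\le\kappa$, we have $h|v|\le\psi_{\alpha q,\kappa}(v)+h^2/(\alpha q)$.

The weights are constant within each window, so the result is
$$\mathbb E\sum_{t\in I}a_tp_t^j\ge\frac14\mathbb E\,\psi_{\alpha,\kappa}(|Z_I|_1)-\sum_J\Big(5\,\mathbb E\,\psi_{\alpha q,\kappa}(|Z_J|_2)+\frac{h^2}{\alpha q}\Big).$$

Each function $\psi$ satisfies $\psi(s+s')\le4\psi(s)+4\psi(s')$ and $\psi(As)\le A^2\psi(s)$. With (4), this gives
$$\frac14\psi_{\alpha,\kappa}(|Z_I|_1)\ge\frac{\psi_{\alpha,\kappa}(\|V_I\|)}{16A^2}-\frac{\alpha\Delta_I^2}{4A^2},$$
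$$5\psi_{\alpha q,\kappa}(|Z_J|_2)\le20\psi_{\alpha q,\kappa}(\|V_J\|)+20\alpha q\Delta_J^2 .$$
We have $\psi_{\alpha_{j+1},\kappa_{j+1}}=B\psi_{\alpha q,\kappa}$ and $B\ge320A^2$. Therefore $20\,\mathbb E\,\psi_{\alpha q,\kappa}(\|V_J\|)\le\Phi_{j+1}(J)$.

By Lemma 2, (5) and $\alpha q=\alpha_{j+1}/B$, the three error terms obey
$$\frac{\alpha\,\mathbb E\Delta_I^2}{4A^2}\le\frac{\eta n_j}{4s_j},\qquad 20\alpha q\,\mathbb E\Delta_J^2\le\frac{\eta n_{j+1}}{16s_j},\qquad \frac{h^2}{\alpha q}\le\frac{B\eta n_{j+1}}{s_j^2}.$$
There are $n_j/n_{j+1}$ windows and $s_j\ge2$, so (6) follows.

Now fix a life $I$ of level $0$, and sum (6) over all lives of all levels inside it. The terms $\Phi_1,\dots,\Phi_L$ cancel, and $\sum_j1/s_j<1$. Each single round contributes $\Phi_{L+1}(\{t\})\le\alpha_{L+1}\rho^2\eta^2=\eta$. Since $\kappa_0\ge16A^2$,
$$\Phi_0(I)\ge\mathbb E\|V_I\|-4A^2/\alpha_0=\mathbb E\|V_I\|-32A^2\eta n_0 .$$
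Thus
$$\mathbb E\Big[\|V_I\|-\sum_{t\in I}\sum_ja_tp_t^j\Big]\le2B\eta n_0 .$$
Complete the last life with rounds in which $a_t=0$. By the triangle inequality, the levels contribute at most $2B\eta(T+n_0)$ to $\mathbb ER_T$.

It remains to treat the heavy directions. By (3) there are at most $\Gamma$ of them, and each has $|\langle\phi(x),e_i\rangle|\le3\lambda_i\eta$. Their costs in Lemma 3 therefore total at most $4\eta+\sum_i3\eta/\lambda_i\le7\eta$ per round. Let $v$ be the vector of their total inputs. Choosing the numbers $c$ in the definition of $\Psi$ to be the coordinates of $v/\|v\|$ gives $\sum_i\Psi_{\eta,1}(v_i)\ge\|v\|-1/\eta$. So these directions contribute at most $7\eta T+1/\eta$, which proves the bound on $\mathbb ER_T$.

Finally, $n_0\le4\eta^{-2}(Bq)^{L+1}$, with $q=O(\ln(1/\eta))$ and $L=O(\log q)$. ■

**Corollary 1** *For every kernel and every $\eta$, there are learners with $O(\Gamma(\eta))$ bits and a number $T_0=\eta^{-2-o(1)}$, independent of the kernel, such that the following hold for all sequences and all $T$.*

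*(a) For any loss that is convex and 1-Lipschitz in the prediction, the expected regret is at most $\eta(T+T_0)$.*

*(b) In binary classification, for every $g\in\mathcal H$,*
$$\mathbb EM\le D_1(g)+\eta\|g\|(T+T_0). \tag{7}$$

**Proof** Run Cascatron with parameter $\eta'=\lceil(4B/\eta)^2\rceil^{-1/2}$. By subadditivity, $\Gamma(\eta')=O(\Gamma(\eta))$.

For (a), let $-\bar a_t$ be a subgradient of the loss at $p_t$, and draw $a_t\in\{-1,1\}$ with mean $\bar a_t$. By convexity, the regret is at most $\|\sum_t\bar a_t\phi(x_t)\|-\sum_t\bar a_tp_t$. The differences $a_t-\bar a_t$ are martingale differences, so the expected regret is at most $\mathbb ER_T+\sqrt T$. Now use Theorem 2 and $\sqrt T\le\eta'T+1/\eta'$.

For (b), predict $\operatorname{sign}(p_t)$. Set $a_t=y_t$ on mistakes and $a_t=0$ otherwise. Then $a_tp_t\le0$, so $M-D_1(g)\le\sum_ta_tg(x_t)\le\|g\|R_T$. ■

Under the compactness assumption of Orabona et al. [2009], the seed can be moved into the counted memory.

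**Corollary 2** *If $\phi(\mathcal X)$ has an $\eta$-net of $N\ge3$ of its own points, then Corollary 1 holds without a seed, with $2\eta$ in place of $\eta$ and $O(\Gamma(\eta)+\ln\ln N)$ bits.*

**Proof** Replace each instance by its net point, which costs at most $\eta T$ in $R_T$. Take $\Delta$ to be the least nonnegative number satisfying (4). Since the features are bounded, $\Delta/(n\theta)\le\Gamma^{O(1)}$.

The analysis uses the law of the seed only through $\mathbb E\Delta^2\le(An\theta)^2$, for at most $2(L+1)N^{n_0}$ pairs of a level and a sequence. By Hoeffding's inequality and a union bound, some list of $\Gamma^{O(1)}n_0\ln N$ seeds satisfies all these inequalities on average, with $2A$ in place of $A$. The learner draws an index into this list and stores it. ■

## 4 Lower Bounds

We now show that no representation of the past does better than Cascatron, however long the learner is allowed to run.

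**Theorem 3** *Consider the absolute loss with labels in $[-1,1]$. For every kernel, every clocked learner with $b<\Gamma(\eta)/12000$ bits, and every $T$, there is a sequence on which the expected regret is at least $2\eta T$.*

**Proof** Apply Lemma 1 with $m=b$ and $\beta=1/(m\eta^2)$. Taking $n=\lceil\eta^{-2}\rceil\le2\eta^{-2}$ and $\beta'=1$ in (2) gives $\Gamma(\eta)\le\Lambda+4m(e^{\Lambda/m}-1)$. If $\Lambda\le8m$, the right side is below $12000m$. Hence $\Lambda>8m$.

Let $\mathbf K$ be the Gram matrix of the $m$ points, and $\mathbf G=\mathbf K+m\eta^2I$. Draw $\omega$ uniformly from the Euclidean unit ball of $\mathbb R^m$, and set
$$c=\mathbf G^{-1/2}\omega,\qquad g=\sum_ic_i\phi(x_i),\qquad Y=\mathbf G^{1/2}\omega .$$
Then $\|g\|^2\le c^\top\mathbf Gc\le1$. The vector of values of $g$ is $\mathbf Kc=Y-m\eta^2c$, and $|m\eta^2c|_2\le\eta$.

The vector $Y$ is uniform on an ellipsoid whose volume is $e^{\Lambda/2}$ times that of the ball of radius $\eta\sqrt m$. That ball contains $[-\eta,\eta]^m$, so the volume is at least $e^{4m}(2\eta)^m$. A ball of radius $5\eta$ in $|\cdot|_1$ has volume $(10\eta m)^m/m!\le(10e\eta)^m$. Any $2^m$ such balls therefore contain $Y$ with probability at most $(10/e^3)^m<1/2$. Consequently, for any vectors $f_1,\dots,f_{2^m}$,
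$$\mathbb E\min_s|\mathbf Kc-f_s|_1\ge\tfrac12(5\eta-\eta)=2\eta .$$

Present independent uniform draws from the $m$ points, labeled by $g$. For a fixed seed and round, the states determine $2^m$ vectors of predictions. The current instance is independent of $g$ and of the state. So the expected loss is at least $2\eta$ in every round, while $g$ has loss zero. Some fixed sequence attains this average. ■

Corollary 1 and Theorem 3 together give our main result.

> **For every kernel, the least number of bits that guarantees regret $\eta T+o(T)$ under the absolute loss is $\Theta(\Gamma(\eta))$, with absolute constants. The same memory suffices for every convex 1-Lipschitz loss.**

For the linear kernel on the unit ball of $\mathbb R^d$, the optimum is $\Theta(d\ln(1+1/(d\eta^2)))$ bits. In infinite dimension it is $\Theta(\eta^{-2})$ bits.

For a periodic Sobolev kernel of order $s>d/2$ in dimension $d$, we have $\gamma_n\asymp n^{d/(2s)}$. Hadamard's inequality in the Fourier basis gives the upper estimate, and a regular grid gives the lower one. The optimum is thus of order $\eta^{-d/s}$ bits. By comparison, disjoint bump functions show that each of $N$ grid points is at distance $\Omega(N^{1/2-s/d})$ from the span of the others. The Projectron can therefore be forced to store order $\eta^{-2d/(2s-d)}$ instances.

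For classification we use a second quantity. Let $d_n$ be the largest number of points whose Gram matrix is invertible with $\operatorname{tr}\mathbf K^{-1}\le n$.

**Theorem 4** *Let $\eta\le1/8$. Any clocked learner that satisfies (7) for some $T_0$ has $b\ge d_n/3$ bits, where $n=\lfloor(8\eta)^{-2}\rfloor$. Moreover, for all positive integers $R$ and $m$,*
$$\gamma_{Rm}\le5\gamma_m+(d_{Rm}+1)(1+\ln R). \tag{8}$$

**Proof** Assume $d_n\ge1$, and give the $d_n$ points independent uniform labels $y$. The minimum-norm interpolant $g$ has zero hinge loss, and $\mathbb E\|g\|\le(\operatorname{tr}\mathbf K^{-1})^{1/2}\le1/(8\eta)$. On independent uniform draws from the points, (7) gives a limiting error rate of at most $1/8$. By the sub-Gaussian maximal inequality, the best of $2^b$ fixed classifiers has expected error at least $1/2-\sqrt{b\ln2/(2d_n)}$. Hence $b\ge d_n/3$.

For (8), take any $n=Rm$ points, with Gram matrix $\mathbf K$ and eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Put $l=d_n+1$. We claim that $\sum_{i\ge l}\mu_i<l$.

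Suppose not, and let $E_l$ be the $l$-th elementary symmetric polynomial of the eigenvalues. Then $lE_l\ge E_{l-1}\sum_{i\ge l}\mu_i$, so $E_l\ge E_{l-1}>0$. As in volume sampling [Avron and Boutsidis, 2013], sum over the principal submatrices of order $l$:
$$\sum_S\det\mathbf K_S=E_l,\qquad \sum_S\operatorname{tr}\operatorname{adj}\mathbf K_S=(n-l+1)E_{l-1}.$$
Some invertible $\mathbf K_S$ thus has $\operatorname{tr}\mathbf K_S^{-1}\le n$, contrary to the definition of $d_n$.

The claim gives $\ln\det(I+\mathbf K)\le\ln\det(I+\mathbf K/R)+l\ln R+l$. By (2) with $\beta=1$ and $\beta'=1/R$, the first term on the right is at most $5\gamma_m$. ■

Taking $m=1$ in (8) shows that the memory of Cascatron is always within a factor $O(\ln(1/\eta))$ of the optimum for classification. If $\gamma_n\asymp n^p$ with $p>0$, a large constant $R$ gives $d_n+1=\Omega(\gamma_n)$. The memory is then optimal up to a constant factor. This covers Sobolev kernels and large-margin classification in infinite dimension.

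The bound (7) has a term proportional to $T$, which the Projectron's bound does not. With $O(\Gamma(\eta))$ bits this cannot be avoided. Take $\mathcal X=\{1,\dots,N\}$ and $k(x,x')=(1+\mathbf 1[x=x'])/2$. The $N$ classifiers $2\cdot\mathbf 1[x=i]-1$ have norm at most $\sqrt{10}$. If $2^b<N$, then in each round some classifier is represented by no state. With a uniform target and uniform instances, the error probability is at least $N^{-2}$ forever. A bound free of $T$ therefore needs $\log_2N$ bits, whereas $\Gamma(\eta)\le\eta^{-2}$ for all $N$.

## 5 Multiclass and Structured Output

Let $\mathcal Y$ be a finite set of at least two labels. Let $k$ be a normalized kernel on $\mathcal X\times\mathcal Y$, and compute $\Gamma$ on that domain. The cumulative loss of $g$ is
$$D_1^S(g)=\sum_{t\le T}\max\Big\{0,\,1-g(x_t,y_t)+\max_{y\ne y_t}g(x_t,y)\Big\}.$$

**Theorem 5** *There is a learner with $O(\Gamma(\eta)\ln|\mathcal Y|)$ bits such that, for all $g$ and $T$,*
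$$\mathbb EM\le D_1^S(g)+\eta\|g\|(T+T_0),\qquad T_0=\eta^{-2}(\ln(|\mathcal Y|/\eta))^{O(\ln\ln(1/\eta))}.$$
*For each $\eta\le1/8$ and each $\mathcal Y$, some kernel requires this order of memory.*

**Proof** Score all pairs $(x_t,y)$ with Cascatron, and predict a label $\hat y_t$ of largest score. On a mistake, update with half the difference between the features of $(x_t,y_t)$ and those of $(x_t,\hat y_t)$. The corresponding difference of scores is nonpositive, so the proof of Corollary 1(b) applies after halving $\eta$.

These half-differences obey the norm bounds (3). Thus only Lemma 2 must be extended, to sums whose $t$-th term is any absolutely convex combination of the pairs $(x_t,y)$. In its proof, each summand of $\sup_vW(v)$ and of $\Delta_3$ becomes a maximum over $\mathcal Y$. The first change multiplies the $L_2$ bound by $O(\sqrt{\ln|\mathcal Y|})$. We compensate by replacing $8\Gamma$ with $8\Gamma\ln(2|\mathcal Y|)$ in $m_j$. The second is compensated by multiplying the clipping level by $\sqrt{|\mathcal Y|}$.

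Let $q$ be the least power of two with $q\ge\log_2(\Gamma|\mathcal Y|)$. Window sums, now multiples of $\theta_j/2$, still take $O(q)$ bits. The proofs of Theorems 1 and 2 then give the stated memory and $T_0$.

For the lower bound, take $m=\lfloor(8\eta)^{-2}\rfloor$ instances and make all pairs orthonormal. Then $\Gamma(\eta)\le\eta^{-2}=O(m)$. Every labeling has a comparator of norm $\sqrt m$ and zero loss. For a uniform labeling and uniform instances, the limiting error rate is thus at most $1/8$. Fano's inequality, applied to each instance, gives $b\ge\frac m4\log_2|\mathcal Y|$. ■

## 6 Bounding the Memory for Other Hypothesis Classes

The proof of Theorem 3 uses only the fact that the final hypothesis has to be stored. If the speed of convergence is ignored, this is the only obstacle for any class.

Let $\mathcal F$ be any class of predictors, with a loss in $[0,1]$, and measure regret against $\mathcal F$. Write $L_{\mathcal D}$ for the expected loss under $\mathcal D$. Let $\sigma(\varepsilon)$ be the least $b$ for which some random list of predictors $f_1,\dots,f_{2^b}$ satisfies
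$$\mathbb E\min_iL_{\mathcal D}(f_i)\le\inf_{f\in\mathcal F}L_{\mathcal D}(f)+\varepsilon$$
for every finitely supported distribution $\mathcal D$ on examples. This is the cost of storing a good predictor when $\mathcal D$ is known.

The upper bound below uses the observation of Drucker [2013] and Feige et al. [2017] that a bounded sequence looks stationary at a random time scale.

**Theorem 6** *A clocked learner whose expected regret is at most $\varepsilon T$ on all sequences of some length $T$ has at least $\sigma(\varepsilon)$ bits. Conversely, if $\sigma=\sigma(\varepsilon)$ is finite and $0<\delta<1$, there is a clocked learner with*
$$\sigma+O\big(\log((\sigma+2)/\delta)\big)$$
*bits whose expected regret is at most $(\varepsilon+\delta)T+T_0$ for all $T$, where $T_0$ depends only on $\sigma$ and $\delta$.*

**Proof** For the first claim, list the predictors of all states at a uniformly random round. On independent draws from $\mathcal D$, the learner's expected average loss is at least $\mathbb E\min_iL_{\mathcal D}(f_i)$. The expected average loss of the best comparator is at most $\inf_fL_{\mathcal D}(f)$.

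For the second claim, put $N=2^\sigma$, $D=\lceil N/\delta\rceil$, $J=\lceil DN/\delta^2\rceil$ and $T_0=D^J$. The learner works in periods of length $T_0$. Its seed contains the list and a uniform $j\in\{0,\dots,J-1\}$. Each period is cut into blocks of length $D^{j+1}$, and each block into $D$ equal parts.

In part $i\le N$ of a block, the learner estimates the mean loss of $f_i$. It uses $\lceil\ln(2N)/\delta^2\rceil$ independent uniform positions, given by the seed, and rounds each loss to a multiple of $\delta$. It keeps the current sum, the best sum so far and the best index. It plays the winner in the remaining parts. This uses the stated memory.

Let $\mu_i$ be the mean loss of $f_i$ on a uniformly chosen block, and $\mu_{i,l}$ its mean loss on part $l$. The means over nested intervals form a martingale in $[0,1]$, whose squared increments sum to at most $1$ in expectation. Averaging over $j$ gives
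$$\mathbb E\sum_{i,l}(\mu_{i,l}-\mu_i)^2\le ND/J\le\delta^2 .$$
So the expected maximal deviation $|\mu_{i,l}-\mu_i|$ is at most $\delta$. Sampling adds at most $\delta$ to the expected maximal error, by Hoeffding's maximal inequality, and rounding adds $\delta$.

The winner is therefore within $6\delta$ of $\min_i\mu_i$ in expectation. The test parts cost at most $N/D\le\delta$. The average of $\min_i\mu_i$ over the blocks is at most the least mean loss of the list over the period. Apply the definition of $\sigma$ to the empirical distribution of each full period, and charge $T_0$ for the last one. Replacing $\delta$ by $\delta/7$ completes the proof. ■

The learner uses its clock only modulo $T_0$. Hence a class can be learned to every accuracy with finite memory, with or without a clock, exactly when $\sigma(\varepsilon)$ is finite for all $\varepsilon>0$.

For a binary class on a finite domain, this connects bounded memory to privacy. The *representation dimension* is the least logarithm of the size of a random list that, for every target and distribution, contains a classifier of error at most $1/4$ with probability at least $3/4$. Beimel et al. [2019] prove that it equals, up to constants, the sample complexity of PAC learning under pure differential privacy with constant parameters. They also prove that the error and the failure probability can be reduced to any fixed positive values at the cost of a constant factor.

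Fix $\varepsilon\le1/16$ and use the zero-one loss. Markov's inequality bounds the representation dimension by $\sigma(\varepsilon)$. Their amplification result and the triangle inequality give the converse, up to constants depending on $\varepsilon$. By Theorem 6, *the optimal memory of a clocked online learner equals the sample complexity of pure private learning, up to such constants.*

## 7 Discussion

We have determined the memory needed for online kernel learning: for every kernel it is the information gain at $\eta^{-2}$ points. One algorithm attains it for all convex Lipschitz losses, at nearly the speed of unbounded gradient descent.

The results have limits. They count the information carried between rounds, and not the cost of describing or evaluating the fixed feature maps. The constants are large, and we report no experiments. The instances must not depend on the learner's coins. For classification with a kernel of slowly growing information gain, our bounds can differ by a factor $\ln(1/\eta)$. The learner of Theorem 6 is extremely slow. Finally, we do not know whether the factor $\eta^{-o(1)}$ in the convergence time of Cascatron is a necessary price of optimal memory.

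## Appendix

**Proof of Lemma 2** We use two published results.

- *Kashin [1977].* There is an absolute $c_0>0$ such that, for every $m$, some linear map $U:\mathbb R^m\to\mathbb R^{2m}$ satisfies $c_0\|v\|\le|Uv|_1\le|Uv|_2=\|v\|$ for all $v$. We may assume $c_0\le\sqrt{2/\pi}$.
- *Liaw et al. [2017].* Let $G$ be a standard Gaussian matrix with $N$ rows, and $\mathcal T$ a bounded set with Gaussian width $w$ and radius $R$. For every $s\ge0$, with probability at least $1-2e^{-s^2}$, we have $\sup_{v\in\mathcal T}\big||Gv|_2-\|v\|\big|\le C(w+sR)/\sqrt N$, where $C$ is absolute.

Let $W,W_1,\dots,W_{2m}$ be independent isonormal Gaussian processes on $\mathcal H$, and $Gv=(W_i(v))_{i\le 2m}$. On any fixed finite-dimensional subspace, $G$ is a standard Gaussian matrix. Set $z^0(x)=(Uu'(x),Gu''(x))$. Obtain $z(x)$ by clipping each entry at $\pm H$, where $H=r^2/\theta+2r\sqrt m$, and rounding it to the nearest multiple of $\theta$.

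Fix the instances, and let $\mathcal T=\{\sum_ta_tu''(x_t):a\in[-1,1]^n\}$. The variable $\sup_{v\in\mathcal T}W(v)=\sum_t|W(u''(x_t))|$ has $L_2$ norm at most $n\theta\sqrt m$. The same number bounds the width and the radius of $\mathcal T$. Define
$$\Delta_1=\sup_{v\in\mathcal T}\Big||Gv|_1-\sqrt{2/\pi}\,\|v\|\Big|,\qquad \Delta_2=\sup_{v\in\mathcal T}\big||Gv|_2-\|v\|\big|,\qquad \Delta_3=\sum_t|z(x_t)-z^0(x_t)|_2 .$$

Symmetrization and the contraction principle [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12] each cost a factor $2$ in $L_2$. With independent random signs $\epsilon_i$, they give
$$\mathbb E\Delta_1^2\le16\,\mathbb E\sup_{v\in\mathcal T}\Big(\frac1{2m}\sum_i\epsilon_iW_i(v)\Big)^2=\frac8m\,\mathbb E\sup_{v\in\mathcal T}W(v)^2\le8n^2\theta^2 .$$
Integrating the tail bound of Liaw et al. gives $\mathbb E\Delta_2^2=O(n^2\theta^2)$.

The entries of $Uu'(x)$ are at most $r\sqrt{2m}$, so they are never clipped. For a Gaussian entry $\zeta$, the clipping error is at most $\zeta^2/(4H)$. Its second moment is at most $3r^4/(16H^2)\le\theta^2/4$. Rounding adds at most $\theta/2$. Hence $\mathbb E\Delta_3^2\le n^2\theta^2$.

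Finally, write $V=V'+V''$ according to the two subspaces, and $Z^0=(UV',GV'')$. Then
$$c_0\|V\|\le c_0(\|V'\|+\|V''\|)\le2|Z^0|_1+\Delta_1,\qquad |Z^0|_2\le\|V\|+\Delta_2,\qquad |Z-Z^0|_2\le\Delta_3 .$$
So (4) holds with $\Delta=(\Delta_1+2\Delta_3)/c_0+\Delta_2$ and a sufficiently large absolute $A$. ■
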